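\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{Vanishing regularization in the Fitness Centrality of directed graphs: rank reversals, hardness, and typical behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Fitness Centrality of a graph as the regularization parameter $\delta$ tends to zero. The ranking always settles, but on unweighted directed graphs with $n$ vertices it can first be reversed $2^{\Omega(n)}$ times at values of $\delta$ below $2^{-2^{\Omega(n)}}$. Both bounds are optimal up to the implied constants. On such graphs it is coNP-hard to decide whether the order of two vertices at $\delta=10^{-2}$ persists for all smaller $\delta$, and PosSLP-hard to decide whether a centrality tends to zero or to infinity. In contrast, if the logarithms of the edge weights are independent with bounded support and density, then almost surely every centrality is of order $\delta$, $1$ or $1/\delta$. With high probability this regime is reached at $\delta=n^{-O(n)}$, and it is found with an expected polynomial number of Newton steps.
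\end{abstract}

\section{Introduction}

A centrality measure serves to put the nodes of a network in order. When it contains a parameter, one needs to know how much of that order is due to the network and how much to the parameter. For Katz and subgraph centrality the two ends of the parameter range are well understood: they lead to degree and eigenvector centrality \cite{BenziKlymko}. Here we consider the corresponding question for a nonlinear measure.

\emph{Fitness Centrality} (FC) was proposed in \cite{FC} as a tool for locating vulnerable points of a network. It extends to arbitrary graphs the Fitness--Complexity algorithm for countries and products \cite{Tacchella}. For a graph with $n\times n$ adjacency matrix $A$ and a parameter $\delta>0$, it is the positive solution $y=y(\delta)$ of
\begin{equation}\label{eq:FC}
y_i=\delta+\sum_{j=1}^n \frac{A_{ij}}{y_j},\qquad 1\le i\le n .
\end{equation}

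The parameter is meant to be removed. The original algorithm has $\delta=0$, and its scores may degenerate \cite{Pugliese}. Servedio et al.\ \cite{Servedio} introduced $\delta$ to prevent this. They found that on trade networks the rescaled solution hardly depends on $\delta$, and they obtained a parameter-free measure by letting $\delta\to0$. Deniskin and Benzi \cite{DB} recently proved that the fixed-point iteration for \eqref{eq:FC} converges for every $\delta>0$ and every graph, directed ones included. They too regard $\delta=0$ as the ideal case, and they compute with $\delta=10^{-2}$. Their bounds place each $y_i$ between a multiple of $\delta$ and a multiple of $1/\delta$, and their first open question asks for a sharper localization in terms of the graph. Thus we would like to know what the limit is, how small $\delta$ must be to see it, and whether it can be computed.

For undirected graphs much is known under other names. Equation \eqref{eq:FC} is the vector Dyson equation of random matrix theory, restricted to the imaginary axis. Kr\"uger and Renfrew \cite{KR} determined the power of $\delta$ that governs each $y_i$ when $A$ is symmetric with nonzero permanent; see also \cite{Kolupaiev}. The symmetric equation also describes the exponential penalty trajectory of a linear program, whose limit was identified by Cominetti and San Mart\'in \cite{CSM}. Both approaches use a convex potential, which a directed graph need not have. Huang, Su and Xu \cite{HSX} studied the non-symmetric Dyson equation and proved, by algebraic arguments, that its solution blows up at only finitely many real points. Their finer results concern the remaining points, for symmetric or non-backtracking matrices. We know of no earlier estimate of how small $\delta$ must be on a directed graph.

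In this paper we determine the order of this threshold, both in the worst case and for random weights. On every graph $y_i(\delta)\sim c_i\delta^{-\alpha_i}$ with a rational exponent $\alpha_i\in[-1,1]$, and the ranking is eventually constant. Our main result, Theorem~\ref{thm:main}, says that the following can nevertheless happen on \emph{unweighted directed} graphs, even of bounded out-degree.
\begin{itemize}
\item Two vertices exchange places $2^{\Omega(n)}$ times, at values of $\delta$ below $2^{-2^{\Omega(n)}}$, and each time the leader is ahead by a factor $2^{2^{\Omega(n)}}$. The number and the position of the reversals match general upper bounds.
\item Deciding whether the order of two vertices at $\delta=10^{-2}$ persists for all smaller $\delta$ is coNP-hard.
\item Deciding whether $\alpha_i=1$ or $\alpha_i=-1$ is at least as hard as PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit.
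\end{itemize}
Behind the first two statements is a simulation. Given a Boolean circuit, there is a graph of proportional size in which one centrality displays the whole truth table of the circuit as $\delta$ decreases.

Such behavior requires both directed edges and special weights. On an undirected graph with weights in a fixed range, $y_i$ stays within a factor $n^{O(n)}$ of $\delta^{-\alpha_i}$ for all $\delta\le1$ (Theorem~\ref{thm:undirected}). On an arbitrary directed graph whose log-weights are independent, with bounded support and density, almost surely all exponents lie in $\{-1,0,1\}$ and the limit is the unique solution of a parameter-free system. With high probability it is already visible at $\delta=n^{-O(n)}$ (Theorem~\ref{thm:random}), and Newton's method gets there in an expected polynomial number of steps.

Several of the ideas have precedents. Puiseux expansions, and doubly exponential bounds derived from real algebraic geometry, are standard for discounted stochastic games \cite{BK,Hansen}. The two-cycle with which we take averages is the simplest case of the averaging mechanism in \cite{KR}. Encoding all truth assignments in one variable goes back to Plaisted \cite{Plaisted}. Simulating arithmetic with squarings and very small quantities is a known route to PosSLP-hardness \cite{EY,TV}. Our estimate for random weights adapts Wegner's averaging argument \cite{Wegner}; related genericity and smoothed-analysis results for mean-payoff games are in \cite{AGH,LS}. What is particular to \eqref{eq:FC} is that, in logarithmic scale, no vertex can amplify its inputs, and an unweighted graph offers no large constants. We produce these with cycles whose gain is doubly exponentially close to $1$.

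Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:limit} establishes the limit and treats undirected graphs. The main result is proved in Section~\ref{sec:directed}, random weights are the subject of Section~\ref{sec:random}, and Section~\ref{sec:conclusions} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

We write $\one$ for the vector of ones, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Logarithms are natural unless a base is shown. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute from here on.

\subsection{Graph notions}

A graph on the vertices $1,\dots,n$ is identified with its nonnegative adjacency matrix $A$. Its edge set is $E=\{(i,j):A_{ij}>0\}$. The out-degrees are the row sums of $A$, the largest is $d_{\max}$, and a \emph{sink} is a vertex of out-degree zero. The graph is \emph{undirected} if $A=A^\top$, \emph{unweighted} if all $A_{ij}\in\{0,1\}$, and \emph{simple} if it is unweighted and has no loops. It has \emph{weight range} $W\ge1$ if all nonzero entries of $A$ lie in $[1/W,W]$.

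\begin{definition}
A graph is \emph{binary} if $A$ has integer entries, $d_{\max}\le2$, and $A_{ii}\le1$ for all $i$. We describe the out-edges of a vertex by $i\to j$ (one edge of weight $1$), $i\Rightarrow j$ (one edge of weight $2$), or $i\to\{j,k\}$ (two edges of weight $1$, merged if $j=k$).
\end{definition}

\subsection{Fitness Centrality as a function of the parameter}

We use one fact from \cite{DB}: for every graph and every $\delta>0$, equation \eqref{eq:FC} has exactly one positive solution. In particular, attaching new vertices does not affect the old centralities unless an old vertex acquires a new out-edge. From \eqref{eq:FC},
\begin{equation}\label{eq:box}
\delta\le y_i(\delta)\le\delta+d_{\max}/\delta .
\end{equation}
The \emph{ranking} at $\delta$ is the set of pairs $(i,j)$ with $y_i(\delta)>y_j(\delta)$.

It is convenient to work in logarithmic scale. Put
\[
t=\log(1/\delta),\qquad u_i(t)=\log y_i,\qquad P_{ij}(t)=A_{ij}e^{-u_i-u_j},\qquad q_i(t)=e^{-t-u_i}.
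\]
Then \eqref{eq:FC} reads
\begin{equation}\label{eq:stoch}
P\one+q=\one .
\end{equation}
Hence $\|P\|<1$, and we may define
\[
\Gamma(t)=\|(I+P(t))^{-1}\| .
\]
The matrix $I+P$ is the Jacobian of \eqref{eq:FC} in logarithmic variables. By the implicit function theorem $u$ depends smoothly on $t$ and on the edge weights, and
\begin{equation}\label{eq:ode}
(I+P)\,u'=-q .
\end{equation}
Componentwise $|u'|\le(I-P)^{-1}q=\one$, so $\|u'\|\le1$.

The next lemma turns binary examples into simple ones and, if desired, into strongly connected ones.

\begin{lemma}\label{lem:simple}
\begin{enumerate}[label=(\roman*)]
\item For every binary graph there is a simple graph with $d_{\max}\le2$ that consists of two copies of each vertex $i$, both with centrality $y_i(\delta)$ for all $\delta$.
\item Every simple graph can be extended by three vertices to a strongly connected simple graph in which each old vertex $i$ has centrality $y_i(\eta(\delta))$, where $\eta$ is continuous and $\delta\le\eta(\delta)\le2\delta$.
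\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call the copies $(i,0)$ and $(i,1)$. If $A_{ij}=1$, join $(i,\epsilon)$ to $(j,1-\epsilon)$; if $A_{ij}=2$, join it to both copies of $j$. The duplicated vector solves \eqref{eq:FC} for the new graph.

(ii) Add two isolated vertices, and then a vertex $h$ joined in both directions to all the others. Let $\tilde y$ be the new centrality and $\eta=\delta+1/\tilde y_h$. The equations at the old vertices are the old equations with parameter $\eta$. The first two added vertices have centrality $\eta$, so $\tilde y_h\ge2/\eta$ and $\eta\le\delta+\eta/2$.
\end{proof}

\section{Existence of the limit}\label{sec:limit}

\subsection{Exponents and the final ranking}

We begin with what follows from the algebraic nature of \eqref{eq:FC}.

\begin{proposition}\label{prop:limit}
For every graph there are $c_i>0$ and $\alpha_i\in\mathbb{Q}\cap[-1,1]$ such that
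\[
y_i(\delta)=c_i\,\delta^{-\alpha_i}(1+o(1))\qquad\text{as }\delta\to0,
\]
and the ranking is locally constant outside a finite set of values of $\delta$. If the graph is unweighted, this set has at most $2^{O(n)}$ elements, all larger than $2^{-2^{O(n)}}$.
\end{proposition}

\begin{proof}
By uniqueness, $y_i$ is a semialgebraic function of $\delta$. It therefore has a Puiseux expansion at $0$ \cite[Ch.~2--3]{BPR}, and \eqref{eq:box} gives $|\alpha_i|\le1$. Substituting $y_i=x_i^{-2}$, we see that $y_a(\delta)>y_b(\delta)$ is equivalent to
\begin{equation}\label{eq:formula}
\exists x\in\mathbb{R}^n:\quad \sum_i\Big(x_i^2\Big(\delta+\sum_jA_{ij}x_j^2\Big)-1\Big)^2=0,\qquad x_a^2<x_b^2,\qquad\delta>0 .
\end{equation}
This defines a finite union of intervals.

We now use effective quantifier elimination \cite[Theorem~14.16]{BPR}. Consider a formula with one free variable, one block of $n$ quantified variables, and a bounded number of polynomials of bounded degree with $\tau$-bit integer coefficients. It can be converted, in time $\tau^{O(1)}2^{O(n)}$, into a Boolean combination of sign conditions on $2^{O(n)}$ univariate integer polynomials of degree $2^{O(n)}$ with coefficients of $\tau2^{O(n)}$ bits. For an unweighted graph, \eqref{eq:formula} has $\tau=O(\log (n+1))$. The ranking can change only at roots of the resulting polynomials, and a nonzero root of an integer polynomial with $B$-bit coefficients has modulus at least $1/(1+2^B)$.
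\end{proof}

We call $\alpha_i$ the \emph{exponent} of the vertex $i$, and the ranking for all sufficiently small $\delta$ the \emph{final ranking}.

\subsection{Undirected graphs}

For symmetric $A$, the asymptotic results of \cite{CSM,KR} can be complemented by an estimate that is explicit and uniform in $\delta$.

\begin{theorem}\label{thm:undirected}
For an undirected graph the exponents depend only on the edge set. If the weight range is $W$, then
\[
(4n^2W)^{-n}\,\delta^{-\alpha_i}\le y_i(\delta)\le(4n^2W)^{n}\,\delta^{-\alpha_i}\qquad\text{for all }0<\delta\le1 .
\]
\end{theorem}

\begin{proof}
Let $h\in\{-1,0,1\}^n$ and $N=\sum_ih_i$. Multiplying \eqref{eq:stoch} by $h^\top$ and using $P=P^\top$ gives
\begin{equation}\label{eq:cut}
N=\sum_ih_iq_i+\sum_{(i,j)\in E}\frac{h_i+h_j}{2}P_{ij}=\Sigma_+(t)-\Sigma_-(t),
\end{equation}
where $\Sigma_+$ and $-\Sigma_-$ collect the positive and the negative terms. With $d=u-\alpha t$ we have
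\[
q_i=e^{-(1+\alpha_i)t-d_i},\qquad P_{ij}=A_{ij}e^{-(\alpha_i+\alpha_j)t-d_i-d_j}.
\]
Call $1+\alpha_i$, respectively $\alpha_i+\alpha_j$, the \emph{slack} of the term. Since $d$ is bounded as $t\to\infty$ and $q_i,P_{ij}\le1$, all slacks are nonnegative. Let $s_\pm$ be the least slack in $\Sigma_\pm$, or $\infty$ if the sum is empty. Then $\Sigma_\pm(t)$ is of order $e^{-s_\pm t}$ as $t\to\infty$, so
\begin{equation}\label{eq:balance}
N=0\ \text{ implies }\ s_+=s_-,\qquad N<0\ \text{ implies }\ s_-=0 .
\end{equation}

Now fix $t\ge0$, put $\Delta=\log(4n^2W)$, and suppose that $\|d(t)\|>n\Delta$. In the sorted list of the numbers $0,|d_1|,\dots,|d_n|$, some two consecutive entries differ by more than $\Delta$. Let $h_i=\sign d_i$ if $|d_i|$ lies above this gap, and $h_i=0$ otherwise. Then $d_i$, respectively $d_i+d_j$, is larger than $\Delta$ in every positive term of \eqref{eq:cut} and smaller than $-\Delta$ in every negative term. There are at most $2n^2$ terms, whence
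\[
\Sigma_+(t)\le\tfrac12e^{-s_+t},\qquad \Sigma_-(t)\ge2n^2e^{-s_-t}\quad\text{if }s_-<\infty ,
\]
where the first bound is read as $0$ if $s_+=\infty$. The first bound excludes $N>0$. If $N=0$, then $s_+=s_-<\infty$ because $h\ne0$, and we get $\Sigma_+<\Sigma_-$, which is false. If $N<0$, then $s_-=0$ and $N\le\frac12-2n^2<-n$, which is also false. Hence $\|d(t)\|\le n\Delta$.

The last paragraph uses only the nonnegativity of the slacks and \eqref{eq:balance}, and these are properties of $\alpha$ and $E$. It therefore applies, with the same $\alpha$, to every symmetric weighting of $E$. All such weightings thus have the same exponents.
\end{proof}

In particular, on an unweighted undirected graph the ratio of two centralities cannot pass from above $(4n^2)^{2n}$ to below $(4n^2)^{-2n}$ as $\delta$ ranges over $(0,1]$.

\section{Unweighted directed graphs}\label{sec:directed}

In this section we first show that centralities can compute minima, maxima and averages in logarithmic scale. We then construct a vertex whose centrality converges to a doubly exponentially large constant. Comparing $t$ with the logarithm of that constant lets a graph run through all inputs of a circuit.

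Until the last subsection all graphs are binary, and $0<\delta\le1$. By \eqref{eq:box}, $y_j\le3/\delta$ for every $j$. Two small graphs will serve as inputs. A \emph{unit} is a vertex $\iota$ with $\iota\to\iota$, and a \emph{clock} is a vertex $\chi$ whose only edge has weight $1$ and leads to a sink. They satisfy $y_\iota=\delta+1/y_\iota$ and $y_\chi=\delta+1/\delta$, so
\begin{equation}\label{eq:inputs}
1\le y_\iota\le1+\delta,\qquad 0\le u_\iota\le\log2,\qquad t\le u_\chi\le t+\log2 .
\end{equation}

\subsection{Minima, maxima and averages}

\begin{definition}
A \emph{min--max system} is a finite set of real variables. Some are \emph{inputs}, and each of the others obeys one \emph{rule} of the form
\[
v_i=-v_j,\qquad v_i=\max(v_j,v_k),\qquad v_i=\min(v_j,v_k),\qquad\text{or}\qquad v_i=\tfrac12(v_j+v_k).
\]
The system is \emph{acyclic} if the variables can be ordered so that each rule refers only to earlier ones.
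\end{definition}

\begin{proposition}\label{prop:gates}
Consider a min--max system and a binary graph with a vertex for each input. By adding at most six vertices per rule, and no out-edges at the old vertices, we obtain a binary graph with a vertex for each variable, in which the numbers $u_i(t)$ satisfy every rule up to an additive error $\log9$, for all $t\ge0$.
\end{proposition}

\begin{proof}
Let $\underline y=\min(y_j,y_k)$ and $\overline y=\max(y_j,y_k)$. Since $\delta\le3/y_l$ for every vertex $l$,
\begin{equation}\label{eq:crude}
\frac1{y_l}\le\delta+\frac1{y_l}\le\frac4{y_l},\qquad
\frac1{\underline y}\le\delta+\frac1{y_j}+\frac1{y_k}\le\frac5{\underline y}.
\end{equation}
Thus $i\to j$ realizes the first rule. For the others we use, as needed, auxiliary vertices
\[
r\to\{j,k\},\qquad j'\to j,\qquad k'\to k,\qquad r'\to\{j',k'\}.
\]
By \eqref{eq:crude}, $y_r\in[1/\underline y,5/\underline y]$ and $y_{r'}\in[\overline y/4,5\overline y]$. Consequently
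\[
X:=\delta+\frac1{y_r}\in\Big[\frac{\underline y}{5},\,4\underline y\Big],\qquad
Y:=\delta+\frac1{y_{r'}}\in\Big[\frac1{5\overline y},\,\frac{16}{\overline y}\Big].
\]
So $i=r'$ realizes the maximum, and $i\to r$ realizes the minimum.

For the average, let $i\to\{r,i'\}$ and $i'\to\{r',i\}$. Then $y_i=X+1/y_{i'}$ and $y_{i'}=Y+1/y_i$, which gives $Xy_{i'}=y_iy_{i'}-1=Yy_i$. Hence $y_i=X+X/(Yy_i)$, and
\[
\sqrt{X/Y}\le y_i\le X+\sqrt{X/Y}.
\]
It follows that $y_i/\sqrt{y_jy_k}$ lies between $1/\sqrt{80}>1/9$ and $4+\sqrt{20}<9$. We have used only relations that hold at the fixed point, so the system may contain cycles.
\end{proof}

\begin{corollary}\label{cor:games}
Suppose that a min--max system with inputs in $\{-1,1\}$ has a unique solution. Then there is a binary graph of proportional size in which each variable's value is the exponent of a vertex. In particular, every rational number in $[-1,1]$ is an exponent.
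\end{corollary}

\begin{proof}
Use sinks for the inputs $-1$ and clocks for the inputs $1$. Dividing the approximate rules by $t$ and letting $t\to\infty$ shows that $\alpha$ satisfies them exactly. For the last claim take $v_0=-1$, $v_N=1$ and $v_j=\frac12(v_{j-1}+v_{j+1})$ for $0<j<N$.
\end{proof}

The hypothesis holds for the optimality equations of every simple stochastic game that stops with probability one \cite{Condon}, once the payoffs are rescaled to $\pm1$. The values of all such games therefore occur as exponents.

\subsection{Cycles with gain close to one}

Errors of size $\log9$ are too coarse for the next step. We use instead operations that are exact at $\delta=0$.

\begin{definition}
A \emph{mean program} is a finite sequence that begins with $1,2$, and in which every further term is either the reciprocal of an earlier term or the arithmetic mean of two earlier terms. Its \emph{result} is the last term.
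\end{definition}

All terms lie in $[\frac12,2]$. Under the Cayley transform $z=(w-1)/(w+1)$, the starting values become $0$ and $\frac13$, the reciprocal becomes $z\mapsto-z$, and the mean becomes
\begin{equation}\label{eq:mu}
\mu(z_1,z_2)=\frac{z_1+z_2-2z_1z_2}{2-z_1-z_2}.\qquad\text{In particular,}\quad\mu(z,-z)=z^2 .
\end{equation}
The last identity is the familiar quadratic convergence of Heron's iteration.

\begin{lemma}\label{lem:block}
From a mean program of length $L$ with result $w$ one can build an acyclic binary graph with $N=O(L)$ vertices, a single sink $s$, and a vertex $o$, with the following property. Replace the equation at $s$ by $y_s=\sigma>0$, evaluate the other equations of \eqref{eq:FC} in turn, and set $\psi_\delta(\sigma)=1/y_o$. Then
\begin{equation}\label{eq:block}
\Big|\log\frac{\psi_\delta(\sigma)}{w\sigma}\Big|\le2N\delta\max(\sigma,1/\sigma).
\end{equation}
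\end{lemma}

\begin{proof}
For each term $w_l$ we provide vertices $l^+$ and $l^-$ whose values at $\delta=0$ are $\sigma w_l$ and $\sigma/w_l$. The auxiliary vertices below are new at each use. For the term $1$, both vertices are $s$. For the term $2$, take $l^+\Rightarrow r\to s$ and $l^-\to r'\Rightarrow s$. For $w_l=1/w_j$, take $l^\pm=j^\mp$. For $w_l=\frac12(w_j+w_k)$, take
\[
l^+\to r\Rightarrow r''\to\{j',k'\},\qquad j'\to j^+,\qquad k'\to k^+,\qquad l^-\Rightarrow r'\to\{j^-,k^-\}.
\]
At $\delta=0$ the value of $l^+$ is the arithmetic mean of the values of $j^+$ and $k^+$, and the value of $l^-$ is the harmonic mean of those of $j^-$ and $k^-$, as required. Finally let $o\to l^+$, where $w_l$ is the last term.

Denote the values at $\delta=0$ by $y^0_i$. Then $y^0_o=1/(w\sigma)$, and inspection shows that $y^0_i\ge\frac12\min(\sigma,1/\sigma)$ for every vertex. Suppose that $|\log(y_j/y^0_j)|\le\epsilon$ for the out-neighbors of $i$. Then $y^0_ie^{-\epsilon}\le y_i\le\delta+y^0_ie^{\epsilon}$, so $|\log(y_i/y^0_i)|\le\epsilon+\delta/y^0_i$. Induction along the acyclic order proves \eqref{eq:block}.
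\end{proof}

We call this graph a \emph{block} of gain $w$. We shall close it into a cycle in two ways.

\begin{lemma}\label{lem:ring}
Add the edge $s\to o$ to a block of gain $w\ne1$. Then $\alpha_s=\sign(w-1)$.
\end{lemma}

\begin{proof}
The positive zeros of the continuous function $f(\sigma)=\delta+\psi_\delta(\sigma)-\sigma$ correspond to positive solutions of \eqref{eq:FC}. So $y_s$ is the only one. As $0<\psi_\delta\le1/\delta$, the function $f$ is positive on $(0,y_s)$ and negative on $(y_s,\infty)$. Fix $\epsilon>0$ with $2N\epsilon\le\frac12|\log w|$ and $\epsilon<|1-\sqrt w|$, and let $\delta\le\epsilon$.

If $w>1$, then \eqref{eq:block} gives $\psi_\delta(\sigma)\ge\sqrt w\,\sigma$ at $\sigma=\epsilon/\delta$. Hence $f(\sigma)>0$ and $y_s>\epsilon/\delta$. If $w<1$, it gives $f(\sigma)\le(\epsilon+\sqrt w-1)\sigma<0$ at $\sigma=\delta/\epsilon$. Hence $y_s<\delta/\epsilon$.
\end{proof}

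\begin{lemma}\label{lem:constant}
There is an absolute constant $m_0\ge3$ with the following property. For $m\ge m_0$ and $K=\frac12(3^{2^m}+1)$, one can build a binary graph with $O(m)$ vertices and a vertex $s$ such that
\[
K/2\le y_s(\delta)\le2K\qquad\text{for all }\delta\le K^{-3}.
\]
\end{lemma}

\begin{proof}
Start from $2$, apply $w\mapsto\frac12(w+1/w)$ exactly $m$ times, and take the reciprocal. By \eqref{eq:mu} the result has Cayley transform $-3^{-2^m}$, so it equals $1-1/K$. Take the block of this program, which has $N=O(m)$ vertices, add a unit $\iota$, and let $s\to\{o,\iota\}$. Since $\delta+1/y_\iota=y_\iota$, the number $y_s$ is the only positive zero of $f(\sigma)=y_\iota+\psi_\delta(\sigma)-\sigma$.

For $\delta\le K^{-3}$ and $\sigma\in\{K/2,2K\}$, the right-hand side of \eqref{eq:block} is at most $4N/K^2$. This is at most $1/(8K)$ if $m_0$ is large enough. Using \eqref{eq:inputs}, we obtain
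\[
f(K/2)\ge1+\frac{K-1}{2}\Big(1-\frac1{8K}\Big)-\frac K2>0,\qquad
f(2K)\le1+\delta+(2K-2)\Big(1+\frac1{4K}\Big)-2K<0 .
\]
The zero therefore lies between $K/2$ and $2K$.
\end{proof}

\subsection{Simulation of Boolean circuits}

Our circuits have NOT gates and two-input AND and OR gates. Truth assignments are written as $\xi\in\{-1,1\}^k$, with $1$ for true, and the \emph{parity} of $\xi$ is $\prod_i\xi_i$.

\begin{theorem}\label{thm:circuit}
Let $\mathcal B$ be a Boolean circuit with $k\ge1$ inputs and $S$ gates. One can construct in polynomial time a binary graph with $O(k+S)$ vertices, and a vertex $a$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item There are distinct numbers $0<\delta_\xi<e^{-2^k}$, one for each assignment $\xi$, such that
\[
y_a(\delta_\xi)>e^{2^k}\ \text{ if $\mathcal B$ accepts $\xi$},\qquad
y_a(\delta_\xi)<e^{-2^k}\ \text{ otherwise}.
\]
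Assignments with consecutive values $\delta_\xi$ have opposite parity.
\item If $\mathcal B$ accepts no assignment, then $y_a(\delta)\le1458$ for all $\delta\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We describe an acyclic min--max system with three inputs, whose intended values are $t$, $0$ and a number $\kappa>0$. Averaging with the second input halves a variable, and $|v|=\max(v,-v)$. Hence $O(k)$ rules suffice to compute $\kappa_i=4^{-i-1}\kappa$ for $i\le k$, and
\[
\ell_1=\tfrac12\big(\tfrac t4-\kappa\big),\qquad \ell_{i+1}=\tfrac12\big(|\ell_i|-\kappa_i\big)\quad(1\le i<k).
\]
The normalized quantities $p_i=\ell_i/(2\kappa_i)$ follow a tent map:
\[
p_1=t/\kappa-4,\qquad p_{i+1}=2|p_i|-1 .
\]
We use the last formula also to define $p_{k+1}$.

The equation $p_{k+1}=0$ holds exactly when there is an assignment $\xi$ such that $p_1$ is obtained from $p_{k+1}=0$ by the backward recursion $p_i=\frac12\xi_i(1+p_{i+1})$. By induction, $p_i$ is then an odd multiple of $2^{i-k-1}$, lies in $(-1,1)$, and has sign $\xi_i$. Thus the continuous function $t\mapsto p_{k+1}$ has exactly $2^k$ zeros $t_\xi$, all in $(3\kappa,5\kappa)$, and at $t_\xi$
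\begin{equation}\label{eq:literals}
\xi_i\,\ell_i\ge2\kappa_i\,2^{i-k-1}\ge4^{-k-1}\kappa\qquad(1\le i\le k).
\end{equation}
The slope of $p_{k+1}$ at $t_\xi$ is $2^k\kappa^{-1}\prod_i\xi_i$. Slopes at consecutive simple zeros have opposite signs, so the parities alternate.

Next, feed $\ell_1,\dots,\ell_k$ into $\mathcal B$, replacing NOT, AND and OR by negation, minimum and maximum, and call the output $g$. If no $\ell_i$ vanishes, then $|g|\ge\min_i|\ell_i|$, and $g>0$ exactly when $\mathcal B$ accepts the signs of the $\ell_i$. By continuity, if $\mathcal B$ accepts nothing then $g\le0$ for \emph{all} real values of the $\ell_i$. Let $N_0=O(k+S)$ be the number of rules so far, and put $r=\lceil\log_2N_0\rceil$. Halve $g$ another $r$ times, and call the final variable $v_a$. This completes the system.

Let $m=\max(m_0,3k+r+5)$, take $K$ and $s$ from Lemma~\ref{lem:constant}, and set $\kappa=\log K\ge2^m$. Apply Proposition~\ref{prop:gates} with a clock $\chi$, a unit $\iota$ and the vertex $s$ as the three inputs. The resulting graph has $O(k+S)$ vertices. Let $\tilde v_a$ be the exact output of the system on the actual inputs $(u_\chi,u_\iota,u_s)$. Every rule is $1$-Lipschitz in the maximum norm, so the error accumulated at $g$ is at most $N_0\log9$. Each of the last $r$ rules halves the error and adds at most $\log9$. Therefore
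\begin{equation}\label{eq:outerr}
|u_a(t)-\tilde v_a|\le3\log9\qquad\text{for all }t\ge0 .
\end{equation}

If $\mathcal B$ accepts nothing, then $\tilde v_a$ is a convex combination of a nonpositive number and $u_\iota\le\log2$. So $y_a\le2\cdot9^3=1458$, which is (ii).

For (i), let $\delta_\xi=e^{-t_\xi}$, so that $\delta_\xi<K^{-3}<e^{-2^k}$. By \eqref{eq:inputs} and Lemma~\ref{lem:constant}, the actual inputs at $t_\xi$ are within $\log2$ of $(t_\xi,0,\kappa)$. Together with \eqref{eq:outerr} this gives $|u_a(t_\xi)-2^{-r}g|\le\log1458<8$, where $g$ is evaluated on the intended inputs. By \eqref{eq:literals}, $g$ has the sign prescribed by $\mathcal B$, and $2^{-r}|g|\ge2^{m-r-2k-2}\ge2^{k+3}$. Since $2^{k+3}-8\ge2^k$, the claim follows.
\end{proof}

\subsection{Simulation of arithmetic}

A \emph{straight-line program} is a sequence of integers $Z_0=1,Z_1,\dots,Z_L$ in which each $Z_l$ is specified as the sum, difference or product of two earlier terms. The problem PosSLP asks whether $Z_L>0$. It captures polynomial-time computation with exact arithmetic at unit cost \cite{Allender}. No polynomial-time algorithm for it is known, and the available upper bounds lie in the counting hierarchy \cite{Allender,Meiburg}.

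\begin{proposition}\label{prop:posslp}
From a straight-line program with $Z_L\ne0$ one can construct in polynomial time a mean program whose result $w$ satisfies $\sign(w-1)=\sign Z_L$.
\end{proposition}

\begin{proof}
We work with Cayley transforms. Consider the functions of a complex variable $\epsilon$ that are obtained from $0$ and $\epsilon$ by negation and by $\mu$. They vanish at $0$. They are also holomorphic maps of the open unit disc into itself, because the right half-plane is closed under reciprocals and means. Say that $f$ \emph{represents $x$ at order $d\ge1$} if its Taylor series is $x\epsilon^d$ plus terms of higher degree.

Let $f_1,f_2$ represent $x_1,x_2$ at order $d$. By \eqref{eq:mu}, $\mu(f_1,\pm f_2)$ represents $\frac12(x_1\pm x_2)$ at order $d$, and $\mu(f_1,-f_1)$ represents $x_1^2$ at order $2d$. A bounded number of operations thus represents
\[
\frac12\Big[\Big(\frac{x_1+x_2}{2}\Big)^2-\Big(\frac{x_1-x_2}{2}\Big)^2\Big]=\frac{x_1x_2}{2}
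\]
at order $2d$.

We claim that $\lambda Z_0,\dots,\lambda Z_l$ can be represented at a common order, for some $\lambda$ with $2^{1-2^l}\le\lambda\le1$. For $l=0$ use $\epsilon$ itself. If the next term is a sum or a difference, represent it as above and average every old representative with $0$; the new scale is $\lambda/2$. If it is a product, represent it as above and multiply every old representative, in the same way, by that of $\lambda Z_0$; the new scale is $\lambda^2/2$. This proves the claim, with $O(L^2)$ operations in all.

Let $f$ represent $\lambda Z_L$ at order $d$. Since $|f|<1$ on the disc, its Taylor coefficients have modulus at most $1$. At $\epsilon=3^{-2^L}$ we therefore have
\[
|f(\epsilon)-\lambda Z_L\epsilon^d|\le2\epsilon^{d+1}<2^{1-2^L}\epsilon^d\le\lambda|Z_L|\,\epsilon^d ,
\]
so $f(\epsilon)$ has the sign of $Z_L$. This value of $\epsilon$ is obtained from $\frac13$ by $L$ squarings. Hence $f(\epsilon)$ is the Cayley transform of the result of a mean program of length $O(L^2)$.
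\end{proof}

\subsection{Reversals and hardness}

The constructions above combine into the following statement.

\begin{theorem}[Main result]\label{thm:main}
The following hold for simple directed graphs with $n$ vertices.
\begin{enumerate}[label=(\alph*)]
\item There is an absolute constant $\theta>0$ such that, for every large $n$, some graph with $d_{\max}\le2$ has vertices $a,b$ and parameters
\[
2^{-2^{\theta n}}>\delta_1>\delta_2>\dots>\delta_J>0,\qquad J\ge2^{\theta n},
\]
at which $y_a/y_b$ is alternately above $2^{2^{\theta n}}$ and below $2^{-2^{\theta n}}$. Conversely, on every graph the ranking changes at most $2^{O(n)}$ times, and never below $2^{-2^{O(n)}}$.
\item Fix a rational $\delta_0\in(0,\frac12]$. It is coNP-hard to decide whether two given vertices satisfy $y_b(\delta)>y_a(\delta)$ for all $\delta\le\delta_0$. This remains so if $d_{\max}$ is bounded by a constant depending on $\delta_0$, if $y_b(\delta_0)\ge2y_a(\delta_0)$, and if on $(0,\delta_0]$ either $y_b\ge2y_a$ everywhere or $y_a\ge2y_b$ somewhere. The problem can be solved in time $2^{O(n)}$, but not in time $2^{o(n)}$ unless the Exponential Time Hypothesis fails.
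\item PosSLP reduces in polynomial time to deciding whether a given vertex of a graph with $d_{\max}\le2$ has exponent $1$ or $-1$, given that it has one of the two. Hence it also reduces to finding the final order of two vertices.
\end{enumerate}
If the bounds on $d_{\max}$ are dropped, all three statements hold for strongly connected graphs.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:simple}(i), a binary graph can be made simple at the cost of doubling its size.

(a) Apply Theorem~\ref{thm:circuit} to a circuit with $O(k)$ gates that computes the parity of $k\ge2$ inputs, and let $b$ be a unit. Since $1\le y_b\le2$, the ratio $y_a/y_b$ at the $2^k$ points $\delta_\xi$ is alternately above $2^{2^k}$ and below $2^{-2^k}$. The graph has $O(k)$ vertices, so we can take $k\ge\theta n$ and pad with isolated vertices. The converse is Proposition~\ref{prop:limit}.

(b) Fix an integer $M\ge4\max(1458,3/\delta_0)$. Given a circuit $\mathcal B$, add unused inputs until $e^{2^k}\ge2(M+1)$, and take the simple version of the graph in Theorem~\ref{thm:circuit}. Add $M$ disjoint two-cycles and a vertex $b$ with one edge into each of them. The vertices of a two-cycle have centrality $y_\iota$, so $M/2\le y_b\le M+1$ for all $\delta\le1$.

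For $\delta_0\le\delta\le1$ we have $y_a\le3/\delta_0\le y_b/2$. If $\mathcal B$ is unsatisfiable, then $y_a\le1458\le y_b/2$ for all $\delta\le1$. If $\mathcal B$ accepts $\xi$, then $\delta_\xi<\delta_0$ and $y_a(\delta_\xi)\ge2y_b(\delta_\xi)$. This proves coNP-hardness. The size of the graph is linear in that of the circuit. Under the Exponential Time Hypothesis, satisfiability of $3$-CNF formulas with $k$ variables and $S$ clauses cannot be decided in time $2^{o(k+S)}$ \cite{IPZ}, which gives the lower bound. For the upper bound, eliminate the quantifier in \eqref{eq:formula} and examine the resulting univariate sign conditions on $(0,\delta_0]$.

(c) Replacing $Z_L$ by $2Z_L-1$, we may assume that $Z_L\ne0$. Proposition~\ref{prop:posslp} and Lemmas~\ref{lem:block} and~\ref{lem:ring} then give a vertex with exponent $\sign Z_L$. For the second claim, compare it with a unit, whose exponent is $0$.

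Finally, apply Lemma~\ref{lem:simple}(ii). The exponents are unchanged, $\eta\le1$ on $(0,\delta_0]$, and $\eta(\delta_0)\ge\delta_0$. Moreover $\eta$ is continuous, $\eta(\delta)\ge\delta$, and $\eta(\delta)\to0$ as $\delta\to0$. It therefore takes the values $\delta_\xi$ at parameters that are no larger and come in the same order. So (a), (b) and (c) carry over.
\end{proof}

\section{Graphs with random weights}\label{sec:random}

The examples of Section~\ref{sec:directed} depend on cycles whose gain is $1$ or extremely close to $1$, and such cycles make $I+P$ nearly singular. We now show that a single well-conditioned Jacobian, at a small enough $\delta$, certifies that the limit has been reached. We then show that random weights are likely to provide one.

\subsection{A certificate for the limit}

\begin{proposition}\label{prop:certificate}
Consider a graph with weight range $W$. Suppose that $\Gamma_0\ge1$ and $t_0$ satisfy
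\[
\Gamma(t_0)\le\Gamma_0,\qquad t_0\ge10\,n\log(4nW\Gamma_0).
\]
Then $\alpha\in\{-1,0,1\}^n$, $\|u(t_0)-\alpha t_0\|\le t_0/10$, and
\[
|u_i(t)-\alpha_it-\log c_i|\le e^{-t/2}\qquad\text{for all $i$ and all }t\ge t_0 .
\]
\end{proposition}

\begin{proof}
Put $\Lambda=\log(4nW\Gamma_0)$ and $R=n\Lambda\le t_0/10$. Since $P_{jk}\le1$,
\begin{equation}\label{eq:edge}
u_j+u_k\ge-\log W>-\Lambda\qquad\text{for all }(j,k)\in E .
\end{equation}

We first work at $t=t_0$ and show that no $|u_i|$ lies in $(R,t_0-R)$. Suppose that one does. Divide $[0,R]$ into $n$ open intervals of length $\Lambda$. One of them, $I_1$, contains none of the numbers $|u_j|$. In the same way choose $I_2\subset[t_0-R,t_0]$. Let $h_j=\sign u_j$ if $|u_j|$ lies between $I_1$ and $I_2$, and $h_j=0$ otherwise. Then $\|h\|=1$, and by \eqref{eq:stoch}
\[
[(I+P)h]_j=q_jh_j+\sum_kP_{jk}(h_j+h_k).
\]
If $h_j\ne0$, then $|u_j|\le t_0-\Lambda$ and $q_j\le e^{-\Lambda}$. If $h_j+h_k\ne0$, then $u_j$ and $-u_k$ are separated by one of the intervals $\pm I_1,\pm I_2$. For an edge $(j,k)$, inequality \eqref{eq:edge} then forces $u_j+u_k\ge\Lambda$, so $P_{jk}\le We^{-\Lambda}$. Hence
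\[
\|(I+P)h\|\le(1+2nW)e^{-\Lambda}<1/\Gamma_0 ,
\]
which contradicts $\Gamma(t_0)\le\Gamma_0$. By \eqref{eq:box} we also have $|u_i|\le t_0+R$. So there is a vector $\beta\in\{-1,0,1\}^n$ with $\|u(t_0)-\beta t_0\|\le R$. By \eqref{eq:edge}, $\beta_j+\beta_k\ge0$ on every edge.

Now let $d(t)=u(t)-\beta t$, $\eta=1/(16\Gamma_0)$ and $\epsilon(t)=4nWe^{2R+2-t}$. Since $2e^2\le e^{2\Lambda}$, for $t\ge t_0$ we have
\begin{equation}\label{eq:small}
2\Gamma_0\,\epsilon(t)\le e^{(2n+3)\Lambda-t}\le e^{-t/2}\le(4\Gamma_0)^{-5}\le\eta/2 .
\end{equation}
Let $\mathcal I$ be the largest interval starting at $t_0$ on which $\|d(t)-d(t_0)\|\le\eta$. On $\mathcal I$ we have $\|d\|\le R+1$. Thus $P_{jk}\le\epsilon(t)/(4n)$ when $\beta_j+\beta_k>0$, and $q_j\le\epsilon(t)/4$ when $\beta_j>-1$. By \eqref{eq:stoch} and \eqref{eq:ode},
\[
[(I+P)d']_j=-q_j(1+\beta_j)-\sum_kP_{jk}(\beta_j+\beta_k),
\]
and so $\|(I+P)d'\|\le\epsilon(t)$. The entries $P_{jk}$ with $\beta_j+\beta_k=0$ stay within a factor $e^{2\eta}$ of their values at $t_0$. Therefore
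\[
\|P(t)-P(t_0)\|\le e^{2\eta}-1+\epsilon(t_0)/4\le4\eta=1/(4\Gamma_0),
\]
which gives $\Gamma(t)\le2\Gamma_0$ and $\|d'(t)\|\le2\Gamma_0\epsilon(t)$ on $\mathcal I$.

Since $\int_t^\infty\epsilon=\epsilon(t)$, it follows from \eqref{eq:small} that $\|d(t)-d(t_0)\|\le\eta/2$ on $\mathcal I$. By continuity $\mathcal I=[t_0,\infty)$. The same integration shows that $d(t)$ converges and is within $e^{-t/2}$ of its limit. Hence $\beta=\alpha$, and the limit is $\log c$.
\end{proof}

\subsection{The limit for random weights}

\begin{definition}
A graph with a fixed edge set $E$ has \emph{$(W,\phi)$-random weights}, where $\phi\ge1$, if the numbers $\log A_{ij}$, $(i,j)\in E$, are independent, lie in $[-\log W,\log W]$, and have densities bounded by $\phi$.
\end{definition}

The edge set is arbitrary, and opposite edges have independent weights. The definition includes every graph of Section~\ref{sec:directed} after its log-weights are perturbed by independent errors that are uniform on an interval of length $1/\phi$.

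\begin{lemma}\label{lem:wegner}
For $(W,\phi)$-random weights and every real $t$,
\[
\mathbb{E}\,\Gamma(t)\le n+n^2\phi\log(1+nWe^{2t}).
\]
\end{lemma}

\begin{proof}
Let $H=(I+P)^{-1}$, and let $g$ be its $k$-th column. For $i\ne k$ we have $|g_i|=|(Pg)_i|<\|g\|$, so $\|g\|=|g_k|$. From $g_k+(Pg)_k=1$ and $|(Pg)_k|\le(1-q_k)|g_k|$ we get $g_k>0$ and $q_kg_k\le1$. With \eqref{eq:stoch}, this yields
\[
\Gamma(t)\le\sum_kH_{kk}\le n+\sum_{(k,j)\in E}P_{kj}H_{kk}.
\]
Differentiating \eqref{eq:FC} with respect to one weight shows that
\[
\frac{\partial u_k}{\partial\log A_{kj}}=P_{kj}H_{kk}\ge0 .
\]
Fix all the other weights. The expectation of this derivative is at most $\phi$ times its integral over $[-\log W,\log W]$. That integral is a difference of two values of $u_k$, and by \eqref{eq:box} it is at most $\log(1+nWe^{2t})$. Summing over the edges completes the proof.
\end{proof}

\begin{theorem}\label{thm:random}
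Consider a graph with $(W,\phi)$-random weights. Let $0<p<1$ and $Q=2nW\phi/p$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-p$, all exponents lie in $\{-1,0,1\}$ and
\[
\Big|\log\frac{y_i(\delta)}{c_i\,\delta^{-\alpha_i}}\Big|\le\sqrt\delta\qquad\text{for all $i$ and all }\delta\le Q^{-130n}.
\]
\item Almost surely, $(\alpha,c)$ is the unique pair in $\{-1,0,1\}^n\times(0,\infty)^n$ such that $\alpha_i+\alpha_j\ge0$ on every edge and
\begin{equation}\label{eq:reduced}
c_i=[\alpha_i=-1]+\sum_{j:\,\alpha_j=-\alpha_i}\frac{A_{ij}}{c_j},\qquad1\le i\le n,
\end{equation}
where the bracket is $1$ if $\alpha_i=-1$ and $0$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $t_0=130\,n\log Q$. Lemma~\ref{lem:wegner} gives $\mathbb{E}\,\Gamma(t)\le4n^2\phi t_0$ for all $t\le t_0$. By Markov's inequality, $\Gamma(t_0)\le\Gamma_0:=4n^2\phi t_0/p$ with probability at least $1-p$. Since $Q\ge2n$,
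\[
4nW\Gamma_0=130\cdot8n^3\,Q\log Q\le130\,Q^5\le Q^{13}.
\]
So Proposition~\ref{prop:certificate} applies.

(ii) Letting $p\to0$ shows that $\alpha\in\{-1,0,1\}^n$ almost surely, and \eqref{eq:edge} gives $\alpha_i+\alpha_j\ge0$ on the edges. Let $\beta\in\{-1,0,1\}^n$ be any vector with this last property. The substitution $y_i=x_i\delta^{-\beta_i}$ turns \eqref{eq:FC} into
\begin{equation}\label{eq:scaled}
x_i-\delta^{1+\beta_i}-\sum_{j:\,(i,j)\in E}\delta^{\beta_i+\beta_j}\frac{A_{ij}}{x_j}=0,
\end{equation}
which is polynomial in $\delta$. At $\delta=0$ it is \eqref{eq:reduced} for the pair $(\beta,x)$. Taking $\beta=\alpha$ and $\delta\to0$, we see that $(\alpha,c)$ is a solution.

For uniqueness, regard the left-hand side of \eqref{eq:scaled} at $\delta=0$ as a function of $x$ and the weights. Its differential is surjective. Indeed, if the $i$-th equation contains a weight, varying that weight changes this equation alone. If it contains none, varying $x_i$ changes it and, besides it, only equations of the first kind. By the parametric form of Sard's theorem, for almost all weights every positive solution $x$ has a nonsingular Jacobian with respect to $x$. There are finitely many $\beta$, so this holds for all of them at once. The implicit function theorem continues any such $x$ to a positive solution of \eqref{eq:scaled} for small $\delta>0$. Uniqueness of $y(\delta)$ then gives $(\beta,x)=(\alpha,c)$.
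\end{proof}

Thus the vertices fall into three tiers. Those of order $\delta$ point only to vertices of order $1/\delta$, and those of order $1/\delta$ point to at least one vertex of order $\delta$. On a bipartite graph with one side in the top tier and the other in the bottom tier, \eqref{eq:reduced} has the form of the parameter-free system of \cite{Servedio}.

\begin{remark}
The threshold in (i) must be exponentially small in $n$. Take a loop at vertex $1$ and the edges $(i,i-1)$ for $2\le i\le n$. Give the edge leaving $i$ a weight in $[\frac13,\frac12]$ for odd $i$ and in $[2,3]$ for even $i$. All exponents vanish, $c_1\le1$, and $c_i=A_{i,i-1}/c_{i-1}$, so $|\log c_n|\ge(n-1)\log2$. On the other hand, $|u_n(t)|\le t+\log4$ for $t\ge0$ by \eqref{eq:box}.
\end{remark}

\subsection{Reaching the limit with Newton's method}

Newton's method was used in \cite{DB} to finish a computation at fixed $\delta$. By Lemma~\ref{lem:wegner}, a standard continuation scheme also carries it down to the threshold of Theorem~\ref{thm:random}. We count steps in exact arithmetic; each requires the inversion of one $n\times n$ matrix.

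\begin{corollary}\label{cor:newton}
In the setting of Theorem~\ref{thm:random}, an expected number $O(n^4\phi\log^2Q)$ of Newton steps yields, with probability at least $1-p$, all the exponents exactly and all the numbers $\log c_i$ to within $2Q^{-65n}$.
\end{corollary}

\begin{proof}
The vector $u(t)$ is the zero of the map with components $v_i-\log(e^{-t}+\sum_jA_{ij}e^{-v_j})$. Write its Jacobian as $I+P(t,v)$, and let $\rho(t,v)=1/\|(I+P(t,v))^{-1}\|$. Row $i$ of $P(t,v)$ is part of the probability vector proportional to $e^{-t}$ and the numbers $A_{ij}e^{-v_j}$. If the logarithms of these numbers move with velocity $h$, that vector $\pi$ moves with $\ell_1$-speed $\sum_j\pi_j|h_j-\sum_l\pi_lh_l|\le\|h\|$. Hence $P$ and $\rho$ are $1$-Lipschitz in $(t,v)$ for the maximum norm. Two consequences follow. First, $1/\Gamma(t)$ is $1$-Lipschitz, because $\|u'\|\le1$. Second, a Newton step from $v$ reduces the error $r=\|v-u(t)\|$ to at most $r^2/(2\rho(t,v))$.

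Start at $t_1=-\frac12\log(20nW)$ with $v=-t_1\one$. There $\|v-u\|\le\frac1{20}$ and $\|P\|\le\frac1{20}$, so
\begin{equation}\label{eq:invariant}
\|v-u(t)\|\le\frac1{10\,\Gamma(t)} .
\end{equation}
At each stage, move to $t^+=\min(t_0,\,t+\rho(t,v)/10)$, where $t_0=130\,n\log Q$, and take one Newton step. With $\rho_0=1/\Gamma(t)$, we have $t^+-t\le0.11\rho_0$ and $\|v-u(t^+)\|\le0.21\rho_0$, while $\rho(t^+,v)$ and $1/\Gamma(t^+)$ are at least $0.89\rho_0$. The new error is at most $0.025\rho_0$, so \eqref{eq:invariant} is preserved.

In every stage but the last, $t^+-t\ge0.09\rho_0$ and $\Gamma\ge1/(1.11\rho_0)$ on $[t,t^+]$. The number of stages is therefore at most $1+13\int_{t_1}^{t_0}\Gamma(t)\,dt$, and its expectation is $O(n^2\phi t_0^2)$ by Lemma~\ref{lem:wegner}. At $t_0$, each further step replaces $\Gamma(t_0)\|v-u(t_0)\|$ by at most its square. As $\Gamma\ge\frac12$, another $O(\log t_0)$ steps bring the error below $e^{-t_0}$. On the event considered in the proof of Theorem~\ref{thm:random}(i), Proposition~\ref{prop:certificate} shows that rounding $v/t_0$ gives $\alpha$, and that $v-\alpha t_0$ is within $2e^{-t_0/2}$ of $\log c$.
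\end{proof}

\section{Conclusions and open questions}\label{sec:conclusions}

Every graph has a final Fitness Centrality ranking. On unweighted directed graphs, however, no choice of $\delta$ that is merely exponentially small in a polynomial of $n$ is guaranteed to reveal it, and it is intractable in general to check that an observed order is stable, unless $\mathrm{P}=\mathrm{NP}$. This also limits any answer to the localization question of \cite{DB}. Unless PosSLP is in P, no polynomial-time computable bound can always tell at which end of the interval \eqref{eq:box} a centrality lies as $\delta\to0$. Positive answers are given by Theorem~\ref{thm:undirected} for undirected graphs and by Theorem~\ref{thm:random} for random weights.

Our examples are built for the purpose, and we make no claim about how often such behavior occurs in data. The following questions remain open.

\begin{itemize}
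\item What is the exact complexity of finding the final ranking of an unweighted directed graph? The problem is PosSLP-hard and solvable in time $2^{O(n)}$. Can it be solved in polynomial time with an oracle for PosSLP?
\item In Theorem~\ref{thm:random} the randomness is in the weights. Does a similar statement hold for sparse unweighted random digraphs, in which cycles of gain exactly $1$ are not excluded?
\item Proposition~\ref{prop:certificate} needs $\delta$ to be exponentially small in $n$. Which structural conditions on a network would allow the final ranking to be certified at the values of $\delta$ used in practice?
\end{itemize}

\end{document}
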